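# The Exact Value of Negative Tree Reweighted Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best lower bound on the log partition function that negative tree reweighted belief propagation can give, for every pairwise model and every positive forest. Its relation to structured mean field was previously known only for *v*-acyclic forests. In general the bound is a structured mean field objective in which each omitted edge receives its least favorable pairwise marginal, subject to a bottleneck constraint on mutual information. On every *b*-acyclic forest it is strictly weaker than structured mean field for almost all parameters. For weakly coupled models of maximum degree $\Delta$, the best negative-weight bound recovers an $\Omega(\Delta^{-2/3})$ fraction of the gain of the best tree-structured mean field over naïve mean field, whereas *v*-acyclic forests guarantee only $\Omega(\Delta^{-1})$. Both exponents are sharp. For weakly coupled zero-field Ising models on $n$ nodes, the optimal gain can be approximated within $O(n^{2/3})$ in polynomial time, and any smaller exponent is NP-hard.

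## 1 INTRODUCTION

The log partition function of a graphical model is needed to evaluate likelihoods and to compare models, but it is intractable on most graphs with cycles. Variational methods replace it by bounds built from tractable subgraphs, usually forests (Wainwright and Jordan, 2008).

There are two ways to turn a forest $T$ into a lower bound. Structured mean field (Saul and Jordan, 1995) maximizes the Gibbs variational objective over distributions that factor on $T$. Negative tree reweighted belief propagation, or negative TRBP (Liu and Ihler, 2010), gives $T$ a positive weight, gives other forests negative weights, and applies a reversed Jensen inequality. The second method uses the same local updates as the upper bound of Wainwright et al. (2005).

Liu and Ihler (2010, Theorem 7.1) connect the two when $T$ is *v*-acyclic, meaning that no edge of the model closes a cycle with $T$. For a particular family of negative forests, structured mean field then arises as the weights diverge. This condition excludes every spanning tree of a graph with cycles. Their paper leaves open the relationship for the remaining, *b*-acyclic, forests, and the problem of optimizing the bound over the positive tree.

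In this paper we give an exact formula for the optimized bound on every forest, which contains the *v*-acyclic equivalence as a special case. The formula shows that negative TRBP uses exactly one fact about an omitted edge: the data processing inequality along the path in $T$ between its endpoints. From it we obtain a converse to the equivalence, the sharp order of what negative weights achieve at weak coupling, and the complexity of optimizing them.

Section 2 fixes notation. Section 3 derives a max-min form of the bound, and Section 4 proves the exact formula. Section 5 compares it with structured mean field, and Section 6 makes the comparison quantitative. Section 7 solves weakly coupled zero-field Ising models in closed form and deduces sharpness and hardness. Sections 8–10 contain related work, examples and conclusions.

## 2 BACKGROUND

Let $G=(V,E)$ be a simple graph with $n$ nodes and maximum degree $\Delta\ge1$. Each variable $x_i$ takes values in a finite set with at least two elements. A parameter $\theta$ consists of real tables on the nodes and edges, and

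$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j),\qquad \Phi(\theta)=\log\sum_x e^{\theta(x)}.$$

We identify a subgraph with its edge set. A parameter is *supported on* $N\subseteq E$ if its edge tables vanish outside $N$. We write $H$ for entropy and $I(\tau_e)$ for the mutual information of a pairwise table.

For a collection $\tau$ of node and edge tables, let $H_N(\tau)$ be the largest entropy of a distribution whose marginals on $V$ and $N$ are given by $\tau$, or $-\infty$ if there is none. Conjugate duality (Wainwright and Jordan, 2008, Theorem 3.4) gives

$$\sup_{\eta\text{ supported on }N}\{\langle\eta,\tau\rangle-\Phi(\eta)\}=-H_N(\tau).\tag{1}$$

If $N$ is a forest and each $\tau_{ij}$ is a coupling of distributions $\tau_i$ and $\tau_j$, then

$$H_N(\tau)=\sum_iH(\tau_i)-\sum_{e\in N}I(\tau_e).\tag{2}$$

For a forest $T$, let $\mathcal Q_T$ be the compact set of distributions $q(x)=\prod_iq(x_i\mid x_{\mathrm{pa}(i)})$, where parents are defined by rooting $T$. The structured mean field bound is

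$$S_T=\max_{q\in\mathcal Q_T}F(q),\qquad F(q)=\mathbb E_q\theta+H(q),$$

and the naïve mean field bound is $M=S_\emptyset$.

An edge $e\notin T$ is a *chord* if its endpoints are joined by a path $P_e$ in $T$, and a *cross edge* otherwise. In the terminology of Bouchard-Côté and Jordan (2009), $T$ is *v-acyclic* if it has no chords and *b-acyclic* otherwise.

### 2.1 NEGATIVE TREE REWEIGHTED BP

Choose a positive forest $T$, negative forests $N_1,\dots,N_R$, and numbers $\lambda_r>0$ with sum $\beta$. A *split* of $\theta$ consists of parameters $\eta$ supported on $T$ and $\eta^r$ supported on $N_r$ such that

$$(1+\beta)\eta-\sum_r\lambda_r\eta^r=\theta.$$

Liu and Ihler (2010) show that every split satisfies

$$\Psi:=(1+\beta)\Phi(\eta)-\sum_r\lambda_r\Phi(\eta^r)\le\Phi(\theta).$$

Their message passing algorithm seeks stationary points of $\Psi$. Let $\Psi_\lambda$ be the supremum of $\Psi$ over splits, with the forests and weights fixed. Let $L_T$ be the supremum over splits, weights and negative forests, with only $T$ fixed.

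## 3 A MAX-MIN FORM

The function $\Psi$ is neither convex nor concave in the split. However, it becomes concave once the positive term is replaced by a linear minorant, and duality can then be applied to the negative terms alone.

For $q\in\mathcal Q_T$, let $\mathbb L(q)$ be the set of $\tau$ that agree with the marginals of $q$ on $V$ and $T$, and in which each other $\tau_{ij}$ is a coupling of $q_i$ and $q_j$.

**Lemma 3.1.** *Let $T$ be a forest and let $N_1,\dots,N_R$ be arbitrary subgraphs. Then*

$$\Psi_\lambda\le\sup_{q\in\mathcal Q_T}\ \min_{\tau\in\mathbb L(q)}\Big\{\langle\theta,\tau\rangle+H(q)+\sum_r\lambda_r\big[H(q)-H_{N_r}(\tau)\big]\Big\},\tag{3}$$

*with equality if $T$ and the $N_r$ together cover $E$.*

*Proof.* Since $\Phi(\eta)=\max_{q\in\mathcal Q_T}\{\mathbb E_q\eta+H(q)\}$, we have $\Psi=\max_q\Psi^q$, where

$$\Psi^q=(1+\beta)\big(\mathbb E_q\eta+H(q)\big)-\sum_r\lambda_r\Phi(\eta^r).$$

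Fix $q$, and let $\tau$ be any collection of real tables that agrees with $q$ on $V$ and $T$. For every split,

$$\Psi^q=\langle\theta,\tau\rangle+(1+\beta)H(q)+\sum_r\lambda_r\big[\langle\eta^r,\tau\rangle-\Phi(\eta^r)\big].\tag{4}$$

Together with (1), this proves the inequality.

For equality, use the split equation to eliminate $\eta$. Then $\Psi^q$ is a finite concave function of the $\eta^r$, to be maximized subject to

$$\theta_e+\sum_r\lambda_r\eta^r_e=0\qquad(e\notin T).$$

These affine constraints are feasible by the covering assumption, and the optimal value is at most $\Phi(\theta)$. A feasible, bounded problem with a finite concave objective and affine constraints has no duality gap, and its dual optimum is attained (Rockafellar, 1970, Corollary 28.2.2).

The Lagrangian is the right side of (4), with multipliers $(\tau_e)_{e\notin T}$. By (1), its supremum over the $\eta^r$ is the expression in braces in (3). This is $+\infty$ unless $\tau\in\mathbb L(q)$, because every $e\notin T$ lies in some $N_r$. Taking the supremum over $q$ finishes the proof. □

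## 4 OPTIMIZING OVER WEIGHTS

The weights in (3) act as Lagrange multipliers for the constraints $H_N(\tau)\ge H(q)$, one for each forest $N$. This exponentially large family of constraints reduces to one constraint per omitted edge.

For $q\in\mathcal Q_T$ and $e=ij\notin T$, define the *bottleneck*

$$b_e(q)=\min_{f\in P_e}I(q_f)\ \text{ for a chord},\qquad b_e(q)=0\ \text{ for a cross edge},$$

and the least favorable edge value

$$D_e(q)=\min\big\{\langle\theta_e,\tau_e\rangle:\ \tau_e\text{ couples }q_i,q_j\text{ and }I(\tau_e)\le b_e(q)\big\}.\tag{5}$$

This is a convex problem in a single pairwise table. Set

$$B_T(q)=\sum_i\langle\theta_i,q_i\rangle+\sum_{f\in T}\langle\theta_f,q_f\rangle+H(q)+\sum_{e\notin T}D_e(q).$$

**Theorem 4.1.** *For every pairwise model and every forest $T$,*

$$L_T=\max_{q\in\mathcal Q_T}B_T(q).$$

*Moreover, $|E\setminus T|$ negative forests suffice to approach $L_T$. They are $N_e=T+e$ for each cross edge and $N_e=T+e-a(e)$ for each chord, where $a(e)\in P_e$ attains the bottleneck at a maximizing $q$.*

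*Proof.* *Upper bound.* Fix $q$, and form $\tau\in\mathbb L(q)$ from minimizers of (5). For a forest $N$ and $t\ge0$, let $N^t=\{e\in N:I(\tau_e)>t\}$, and define $T^t$ likewise. By the constraint in (5), the endpoints of every edge of $N^t$ are connected in $T^t$. Since $N^t$ is a forest, $|N^t|\le|T^t|$. Integrating over $t$ gives

$$\sum_{e\in N}I(\tau_e)\le\sum_{f\in T}I(q_f).$$

By (2), $H_N(\tau)\ge H(q)$ for all forests $N$ simultaneously. At this $\tau$ the expression in braces in (3) is therefore at most $B_T(q)$, whatever the negative forests and weights. Hence $L_T\le\sup_qB_T(q)$.

*Lower bound.* Fix $q$, and construct the forests $N_e$ from its bottlenecks. Together with $T$ they cover $E$. For $\tau\in\mathbb L(q)$, equation (2) gives $H(q)-H_{N_e}(\tau)=I(\tau_e)-b_e(q)$. The inner minimum in (3) thus separates over omitted edges, and edge $e$ contributes

$$\min_{\tau_e}\big\{\langle\theta_e,\tau_e\rangle+\lambda_e[I(\tau_e)-b_e(q)]\big\},$$

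where $\tau_e$ ranges over all couplings of $q_i$ and $q_j$. This set is compact and convex. The objective is continuous, convex in $\tau_e$, and affine in $\lambda_e$. By the minimax theorem (Sion, 1958), the supremum over $\lambda_e>0$ may be taken inside the minimum, and the result is $D_e(q)$. The weights can be chosen independently, so $L_T\ge B_T(q)$.

*Attainment.* It suffices to show that $D_e$ is upper semicontinuous. Let $q^k\to q$. If $b_e(q)=0$, the feasible tables $q_i^k\otimes q_j^k$ converge to the only feasible table at $q$. If $b_e(q)>0$, let $\tau_e$ attain $D_e(q)$. Changing each coordinate by a maximal coupling gives couplings $\tau_e^k\to\tau_e$ of $q_i^k$ and $q_j^k$. For fixed $s\in(0,1)$, the table $(1-s)\tau_e^k+s\,q_i^k\otimes q_j^k$ has mutual information at most $(1-s)I(\tau_e^k)$, which is below $b_e(q^k)$ for large $k$. Letting $k\to\infty$ and then $s\to0$ gives $\limsup_kD_e(q^k)\le D_e(q)$. □

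If $T$ is a spanning tree, so is every $N_e$, and allowing non-spanning negative forests gains nothing. The edge appearance weights of the optimal family are $\mu_e=-\lambda_e$ for $e\notin T$ and $\mu_f=1+\sum_{e:a(e)=f}\lambda_e$ for $f\in T$.

## 5 CONNECTIONS TO MEAN FIELD

Structured mean field evaluates an omitted edge at the true marginal $q_e$, whereas $B_T$ evaluates it at the worst table allowed by (5). To compare the two we use a standard fact.

**Lemma 5.1.** *Every maximizer of $F$ on $\mathcal Q_T$ is strictly positive.*

*Proof.* Order the nodes with parents first. Obtain $q^t\in\mathcal Q_T$ by mixing each conditional of $q$ with the uniform distribution, in proportions $1-t$ and $t$. Each $q^t(x)$ is a polynomial in $t$.

If $q$ has a zero, take a shortest prefix $(x_1,\dots,x_k)$ of probability zero. Exactly one of its factors vanishes, so its probability under $q^t$ is of exact order $t$. Hence some completion $x$ has $q^t(x)=ct+O(t^2)$ with $c>0$. It follows that $F(q^t)-F(q)\ge ct\log(1/t)-O(t)$, which is positive for small $t$. □

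**Theorem 5.2.** *For every model and every forest, $L_T\le S_T$. If $T$ is v-acyclic, equality holds for all $\theta$. If $T$ is b-acyclic, then $L_T<S_T$ for Lebesgue almost every $\theta$.*

*Proof.* By data processing, $q_e$ is feasible in (5). Thus every term on the right of

$$F(q)-B_T(q)=\sum_{e\notin T}\big[\langle\theta_e,q_e\rangle-D_e(q)\big]\tag{6}$$

is nonnegative. For a cross edge the only feasible table is $q_i\otimes q_j=q_e$. This proves the first two claims.

Now let $e=ij$ be a chord. For almost every $\theta$, the table $\theta_e$ is not a sum of a function of $x_i$ and a function of $x_j$. Assume this, and suppose $L_T=S_T$. A maximizer $q$ of $B_T$ then maximizes $F$, is positive, and makes every term of (6) vanish. We claim that $b_e(q)=0$.

Suppose not. The path $P_e$ has at least two edges, so we may orient it so that a bottleneck edge $uv$ is followed by an edge $vw$. Under $q$,

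$$I(X_i;X_j)\le I(X_u;X_w)=b_e(q)-I(X_u;X_v\mid X_w).$$

If the last term vanished, positivity and the Markov property would give $q(x_u\mid x_v)=q(x_u\mid x_w)$ for all values. Then $X_u$ and $X_v$ would be independent, contrary to $b_e(q)>0$. So $I(q_e)<b_e(q)$.

By the assumption on $\theta_e$, there is a table $Z$ with zero row and column sums and $\langle\theta_e,Z\rangle<0$. For small $t>0$, the table $q_e+tZ$ is feasible in (5). Hence $D_e(q)<\langle\theta_e,q_e\rangle$, a contradiction.

We have shown that $F$ has a positive maximizer for which some $q_f$, $f\in T$, is a product. It remains to see that this happens only on a null set. Fix the tables of the omitted edges. The positive members of $\mathcal Q_T$ are smoothly parametrized by their minimal mean coordinates $z$, which range over an open subset of some $\mathbb R^k$. In these coordinates

$$F=\text{const}+\langle h,z\rangle+R(z),$$

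where $h\in\mathbb R^k$ is a surjective linear function of the tables on $V$ and $T$, and $R$ is smooth and independent of those tables. A positive maximizer satisfies $h=-\nabla R(z)$.

The points $z$ at which some $q_f$ is a product lie in the zero set of a nonzero polynomial. This set is null, and so is its image under the smooth map $-\nabla R$. Finally, $L_T$ and $S_T$ are Lipschitz in $\theta$, so $\{L_T=S_T\}$ is measurable and Fubini's theorem applies. □

Thus no choice of negative forests and weights extends the equivalence of Liu and Ihler to a *b*-acyclic forest. It does extend, with an explicit rate, if each negative subgraph may contain one cycle. Such subgraphs have treewidth at most two.

**Proposition 5.3.** *Let $T$ be any forest, and use the negative subgraphs $N_e=T+e$, $e\notin T$, with weights $\lambda_e>0$. Then*

$$0\le S_T-\Psi_\lambda\le\sum_{e\notin T}\frac{\|\theta_e\|_\infty^2}{2\lambda_e}.$$

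*Proof.* Taking $\tau$ in (3) to be the marginals of $q$ gives $\Psi_\lambda\le S_T$.

Conversely, let $q$ maximize $F$, and let $\tau\in\mathbb L(q)$ give a finite value in (3). Let $p$ attain $H_{N_e}(\tau)$. Since $p$ and $q$ share their marginals on $V$ and $T$, we have $\mathbb E_p\log q=\mathbb E_q\log q$. Hence $H(q)-H_{N_e}(\tau)=\mathrm{KL}(p\|q)$. With $y=\|p-q\|_1$, Pinsker's inequality gives

$$\langle\theta_e,\tau_e-q_e\rangle+\lambda_e\mathrm{KL}(p\|q)\ge-\|\theta_e\|_\infty\,y+\frac{\lambda_ey^2}{2}\ge-\frac{\|\theta_e\|_\infty^2}{2\lambda_e}.$$

Sum over $e$ and use equality in (3). □

## 6 OPTIMIZING OVER THE POSITIVE FOREST

Let $L^*=\max_TL_T$ and $S^*=\max_TS_T$, and let $S^{v}$ be the maximum of $S_T$ over *v*-acyclic forests. By Theorem 5.2,

$$M\le S^{v}\le L^*\le S^*\le\Phi(\theta).$$

We compare these bounds through their *gains* over $M$, which are unchanged when a constant is added to $\theta$. Call a model *weakly coupled* if $\sum_{e\ni i}\|\theta_e\|_\infty\le1/16$ at every node. The node potentials and alphabet sizes are unrestricted.

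**Theorem 6.1.** *Every weakly coupled model satisfies*

$$L^*-M\ge\frac{S^*-M}{240\,\Delta^{2/3}},\qquad S^{v}-M\ge\frac{S^*-M}{20\,\Delta}.$$

Section 7 shows that both exponents are sharp. The proof reduces the comparison to a problem about edge-weighted graphs.

Let $\pi=\prod_i\pi_i$ be a naïve mean field maximizer. For $e=ij$ define

$$g_e=\theta_e-\mathbb E_\pi[\theta_e\mid x_i]-\mathbb E_\pi[\theta_e\mid x_j]+\mathbb E_\pi\theta_e,\qquad s_e=\|g_e\|_\infty,\qquad \kappa_e=(\mathbb E_\pi g_e^2)^{1/2}.$$

Both conditional means of $g_e$ under $\pi$ vanish, and $\sum_{e\ni i}s_e\le1/4$. The mean field stationarity equations give $\theta(x)=M+\sum_i\log\pi_i(x_i)+\sum_eg_e(x)$, where the constant is identified by averaging under $\pi$. Writing $K_i=\mathrm{KL}(q_i\|\pi_i)$ and $I_f=I(q_f)$, we obtain for $q\in\mathcal Q_T$

$$F(q)-M=\sum_{e\in E}\mathbb E_qg_e-\sum_iK_i-\sum_{f\in T}I_f.\tag{7}$$

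We use the Gibbs inequality $\mathbb E_ph\le\mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^h$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it implies

$$\mathbb E_ph\le\lambda\,\mathrm{KL}(p\|p')+\frac{\mathbb E_{p'}h^2}{\lambda}\qquad\text{if }\mathbb E_{p'}h=0,\ \lambda>0,\ \lambda\ge\|h\|_\infty.\tag{8}$$

For a chord $e$, let $e'$ and $e''$ be the first and last edges of $P_e$. A forest edge plays one of these roles only for chords that share an endpoint with it. Therefore

$$\sum_{\text{chords }e}s_e(I_{e'}+I_{e''})\le\frac12\sum_{f\in T}I_f.\tag{9}$$

**Lemma 6.2.** *In a weakly coupled model, $S_T-M\le4\sum_{f\in T}\kappa_f^2$.*

*Proof.* Fix $q\in\mathcal Q_T$, and write $\mathbb E_qg_e=\langle g_e,q_i\otimes q_j\rangle+C_e$. By centering and Pinsker's inequality,

$$\langle g_e,q_i\otimes q_j\rangle=\langle g_e,(q_i-\pi_i)\otimes(q_j-\pi_j)\rangle\le s_e(K_i+K_j).$$

These terms sum to at most $\frac14\sum_iK_i$. For a cross edge, $C_e=0$.

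For a chord $e=ij$, let $u$ and $v$ be the neighbors of $i$ and $j$ on $P_e$, possibly with $u=v$. Conditioning on $(X_u,X_v)$ gives

$$q_e-q_i\otimes q_j=\mathbb E_q\big[(q_{i|X_u}-q_i)\otimes(q_{j|X_v}-q_j)\big].$$

By $ab\le(a^2+b^2)/2$ and Pinsker's inequality, this table has $\ell_1$ norm at most $I_{e'}+I_{e''}$. By (9), the terms $C_e$ of the chords sum to at most $\frac12\sum_fI_f$.

For $f=ij\in T$, apply (8) with $p=q_f$, $p'=q_i\otimes q_j$, $h=g_f-\mathbb E_{p'}g_f$ and $\lambda=1/2$. This gives $C_f\le\frac12I_f+2\mathbb E_{p'}g_f^2$. If $s_f>0$, the Gibbs inequality for $g_f^2/s_f^2$, with $e^u\le1+2u$ on $[0,1]$, gives

$$\mathbb E_{p'}g_f^2\le s_f^2(K_i+K_j)+2\kappa_f^2.$$

The same bound is trivial if $s_f=0$. Since $\sum_{f\ni i}s_f^2\le1/16$,

$$\sum_{f\in T}C_f\le\frac12\sum_fI_f+\frac18\sum_iK_i+4\sum_f\kappa_f^2.$$

Substituting these estimates in (7) proves the lemma. □

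**Lemma 6.3.** *In a weakly coupled model, $L_T-M\ge\Lambda(T)/5$, where*

$$\Lambda(T)=\sum_{f\in T}\kappa_f^2-4\sum_{\text{chords }e}\kappa_e\min_{f\in P_e}\kappa_f.$$

*Proof.* Take $q\in\mathcal Q_T$ with $q_i=\pi_i$ and $q_f=\pi_i\pi_j(1+\frac25g_f)$ for $f=ij\in T$. Then $\mathbb E_qg_f=\frac25\kappa_f^2$. Bounding KL by the $\chi^2$ divergence gives $I_f\le\frac4{25}\kappa_f^2$.

The function $\theta_e-g_e$ has the same mean under all couplings of $\pi_i$ and $\pi_j$. So if $\tau_e$ attains (5), equations (6) and (7) give

$$B_T(q)-M=\sum_{f\in T}(\mathbb E_qg_f-I_f)+\sum_{\text{chords }e}\langle g_e,\tau_e\rangle.$$

Apply (8) to $h=-g_e$ with $\lambda=s_e+t$, $t>0$. This gives $-\langle g_e,\tau_e\rangle\le(s_e+t)b_e+\kappa_e^2/t$. Optimizing over $t$,

$$-\langle g_e,\tau_e\rangle\le s_eb_e+2\kappa_e\sqrt{b_e}\le s_eb_e+\frac45\kappa_e\min_{f\in P_e}\kappa_f.$$

Since $b_e\le(I_{e'}+I_{e''})/2$, inequality (9) gives $\sum_es_eb_e\le\frac14\sum_fI_f$. The resulting coefficient of $\sum_f\kappa_f^2$ is $\frac25-\frac54\cdot\frac4{25}=\frac15$. Theorem 4.1 completes the proof. □

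Let $W$ be the maximum of $\sum_{f\in T}\kappa_f^2$ over forests.

**Lemma 6.4.** *There is a forest $T$ with $\Lambda(T)\ge W/(12\Delta^{2/3})$. Given rational values $\kappa_e$, it can be found in polynomial time.*

*Proof.* Give each edge the weight $\kappa_e^2$. Root a maximum weight forest and divide its edges according to the parity of the parent's depth. Each part is a disjoint union of stars. Let $A$ be the heavier part, with weight $w\ge W/2$.

Let $\nu$ be the maximum weight of a matching in $G$. A matching has no chords, so we are done if $\nu\ge w\Delta^{-2/3}/4$. Assume otherwise.

Every chord of $A$ joins two leaves of the same star, so the chords form a graph of maximum degree at most $\Delta-1$. By Vizing's theorem they split into $\Delta$ matchings. Summing over chords,

$$\sum_e\kappa_e^2\le\Delta\nu,\qquad\sum_e\min(\kappa_{e'},\kappa_{e''})^2\le\sum_e\frac{\kappa_{e'}^2+\kappa_{e''}^2}{2}\le\frac{\Delta w}{2}.$$

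Form $T$ by keeping each edge of $A$ independently with probability $p$. The chords of $T$ are exactly those chords $e$ of $A$ for which both $e'$ and $e''$ are kept. By Cauchy–Schwarz,

$$\mathbb E\Lambda(T)\ge pw-4p^2\Delta\sqrt{\nu w/2}\ge w\Big(p-\frac32p^2\Delta^{2/3}\Big).$$

At $p=\Delta^{-2/3}/3$ the right side is $w\Delta^{-2/3}/6$, as required.

For an algorithm, maximize the explicit quadratic $\mathbb E\Lambda(T)$ over $p\in[0,1]$ and fix the edges one at a time by conditional expectations. Return the better of this forest and a maximum weight matching. □

*Proof of Theorem 6.1.* Lemma 6.2 gives $S^*-M\le4W$. Lemmas 6.3 and 6.4 give $L^*-M\ge W/(60\Delta^{2/3})$, which proves the first inequality. A forest splits into $\Delta$ matchings, so some matching $T$ has $\Lambda(T)\ge W/\Delta$. Matchings are *v*-acyclic, and Lemma 6.3 gives the second inequality. □

## 7 SHARPNESS AND HARDNESS

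We now consider zero-field Ising models, with $x_i\in\{-1,1\}$ and $\theta(x)=\sum_{ij\in E}J_{ij}x_ix_j$.

### 7.1 A CLOSED FORM

When the couplings are small, the continuous part of Theorem 4.1 can be solved exactly. Each chord is charged to one edge of its path, and reduces the strength of that edge by its own strength.

**Theorem 7.1.** *Suppose $\sum_{e\ni i}|J_e|\le1/4$ at every node. Then $M=n\log2$, and for every forest $T$,*

$$L_T-M=\max_a\sum_{f\in T}\log\cosh\Big[\Big(|J_f|-\sum_{e:\,a(e)=f}|J_e|\Big)_+\Big],\tag{10}$$

*where $a$ assigns to each chord $e$ an edge $a(e)\in P_e$.*

*Proof.* Let $\iota(c)=\int_0^c\operatorname{artanh}(t)\,dt$ for $c\in[0,1]$. This is the mutual information of two unbiased spins with correlation $\pm c$. It satisfies $\iota(c)\ge c^2/2$ and $\max_c\{yc-\iota(c)\}=\log\cosh(y_+)$. For $c\in[0,1]^T$ put

$$\Gamma_T(c)=\sum_{f\in T}\big(|J_f|c_f-\iota(c_f)\big)-\sum_{\text{chords }e}|J_e|\min_{f\in P_e}c_f.\tag{11}$$

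Writing each negated minimum as a maximum over $a(e)$ shows that $\max_c\Gamma_T(c)$ is the right side of (10). The distribution $q\in\mathcal Q_T$ with unbiased spins and correlations of magnitude $c_f$, signed as $J_f$, has $B_T(q)=n\log2+\Gamma_T(c)$. It remains to show that biased spins do no better.

Consider two spins with means $m,m'$ and covariance $\sigma$. Their table is

$$\tau(x,y)=\tfrac14\big[(1+mx)(1+m'y)+\sigma xy\big].$$

For a positive table, let $u=\sqrt{\tau_{++}\tau_{--}}$, $v=\sqrt{\tau_{+-}\tau_{-+}}$ and $\omega=2(u+v)\le1$. At fixed means, $dI/d\sigma=\frac12\log(u/v)$ and $\sigma=4(u^2-v^2)$. Hence

$$\frac{dI}{d\sigma}=\operatorname{artanh}\frac{\sigma}{\omega^2}.\tag{12}$$

Integrating from $\sigma=0$ gives $I\ge\iota(|\sigma|)$. By continuity this also holds for tables with zeros.

For a bound in the other direction, let $\rho=m^2+m'^2$, and suppose $\rho<1/4$ and $|\sigma|\le1/4$. The table is positive, because $(1-|m|)(1-|m'|)>1-1/\sqrt2>1/4$. With $\xi=mm'+\sigma$ we have $|\xi|\le1/2$ and

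$$\omega=\tfrac12\sqrt{(1+\xi)^2-(m+m')^2}+\tfrac12\sqrt{(1-\xi)^2-(m-m')^2}\ge1-2\rho.$$

Here we used $\sqrt{a^2-b^2}\ge a-b^2/a$ for $a>|b|$. Thus $\omega^2\ge1-4\rho$. Integrating (12) shows that, for $0\le c\le1/4$, both covariances $\pm(1-4\rho)c$ give couplings with $I\le\iota(c)$.

Now fix any $q\in\mathcal Q_T$ with means $m_i$, and let $\rho_{ij}=m_i^2+m_j^2$. Define $\hat c_f$ by $\iota(\hat c_f)=I(q_f)$, and let $c_f=\min(\hat c_f,1/4)$. The covariance on $f$ is at most $\hat c_f$ in magnitude, and $|J_f|c-\iota(c)$ decreases for $c\ge1/4$. Therefore

$$\langle\theta_f,q_f\rangle-I(q_f)\le\tfrac12|J_f|\rho_f+|J_f|c_f-\iota(c_f).$$

For a chord $e$, let $c=\min_{f\in P_e}c_f$, so that $\iota(c)\le b_e(q)$. If $\rho_e<1/4$, use in (5) the coupling with covariance $-\operatorname{sign}(J_e)(1-4\rho_e)c$. Otherwise use the product coupling. In both cases

$$D_e(q)\le\tfrac12|J_e|\rho_e-|J_e|(1-4\rho_e)c\le\tfrac32|J_e|\rho_e-|J_e|c.$$

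For a cross edge, $D_e(q)\le\frac12|J_e|\rho_e$. Finally, $H(q_i)\le\log2-m_i^2/2$. Summing,

$$B_T(q)\le n\log2+\Gamma_T(c)+\Big(\frac38-\frac12\Big)\sum_im_i^2.$$

So $L_T=n\log2+\max_c\Gamma_T(c)$. The case $T=\emptyset$ gives $M=n\log2$. □

### 7.2 EXTREMAL MODELS

Let $U$ be a graph on $d\ge2$ nodes with independence number $\alpha$, and let $0<\gamma\le1$. Join a new hub node to every node of $U$. Put the coupling $\epsilon=1/(16d)$ on these *spokes* and the coupling $\gamma\epsilon$ on the edges of $U$. The model is weakly coupled, with $n=d+1$ and $\Delta=d$. Below we use $y^2/3\le\log\cosh y\le y^2/2$ for $|y|\le1$.

**Lemma 7.2.** *This model satisfies*

$$\frac{\alpha\epsilon^2}{3}\le L^*-M\le\epsilon^2\Big(\frac\alpha\gamma+\frac{d\gamma^2}{2}\Big).$$

*Proof.* The spokes to a maximum independent set form a forest with no chords, so (10) gives the lower bound.

For the upper bound we estimate (11) for any $T$ and $c$, using $\iota(c)\ge c^2/2$. The forest has fewer than $d$ edges in $U$, and each contributes at most $\gamma^2\epsilon^2/2$.

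Let $Y_t$ be the set of nodes whose spoke $f$ lies in $T$ and has $c_f>\epsilon t$. Let $e(Y_t)$ be the number of edges of $U$ inside $Y_t$. An edge of $U$ whose two spokes lie in $T$ is a chord, and its path consists of those spokes. Discarding the terms of all other chords, the remaining part of (11) is at most

$$\epsilon^2\int_0^\infty\big[(1-t)|Y_t|-\gamma\,e(Y_t)\big]\,dt.$$

The integrand is nonpositive for $t\ge1$. By Turán's theorem, any $k$ nodes of $U$ span at least $k^2/(2\alpha)-k/2$ edges. For $t<1$ the integrand is therefore at most

$$\max_k\Big\{\Big(\frac32-t\Big)k-\frac{\gamma k^2}{2\alpha}\Big\}\le\Big(\frac32-t\Big)^2\frac{\alpha}{2\gamma}.$$

The integral of this over $[0,1]$ is $13\alpha/(24\gamma)\le\alpha/\gamma$. □

**Theorem 7.3.** *For every $\Delta\ge2$ there are weakly coupled Ising models of maximum degree $\Delta$ satisfying, respectively,*

$$0<L^*-M\le\frac{5(S^*-M)}{\Delta^{2/3}}\qquad\text{and}\qquad0<S^{v}-M\le\frac{7(L^*-M)}{\Delta}.$$

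*Proof.* Take $U$ complete, so that $\alpha=1$.

First let $\gamma=d^{-1/3}$. Lemma 7.2 gives $L^*-M\le\frac32\epsilon^2d^{1/3}$. The unbiased distribution on the star with spoke correlations $\tanh\epsilon$ gives every other edge a positive correlation. So $S^*-M\ge d\log\cosh\epsilon\ge d\epsilon^2/3$, which proves the first claim.

Next let $\gamma=1/(2d)$. When $T$ is the star, each spoke is charged at most $\epsilon/2$ in (10), so $L^*-M\ge d\epsilon^2/12$. Since $G$ is complete, its *v*-acyclic forests are matchings, and they contain at most one spoke. By (10),

$$S^{v}-M\le\frac{\epsilon^2}{2}+\frac{d\gamma^2\epsilon^2}{4}\le\frac{17}{32}\epsilon^2,$$

which proves the second claim. □

Both exponents in Theorem 6.1 are thus optimal. The second family also shows that the gain of negative TRBP can exceed that of every *v*-acyclic mean field approximation by a factor of order $\Delta$, the largest order that Theorem 6.1 permits.

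The same construction determines how well the optimal gain can be computed. To approximate a quantity $Q\ge0$ within a factor $r$ means to output a number in $[Q/r,Q]$.

**Theorem 7.4.** *Consider weakly coupled zero-field Ising models with rational couplings, and fix $0<\zeta<2/3$.*

1. *$L^*-M$ can be approximated within $240\Delta^{2/3}\le240n^{2/3}$ in polynomial time.*
2. *It is NP-hard to approximate $L^*-M$ within $n^{2/3-\zeta}$.*
3. *For a prescribed positive spanning tree $T$, it is NP-hard to approximate $L_T-M$ within $n^{1-\zeta}$.*

*Proof.* By Theorem 7.1 we may take $\pi$ uniform, so that $\kappa_e=|J_e|$. The forest of Lemma 6.4 satisfies

$$\Lambda(T)/5\le L^*-M\le4W\le240\Delta^{2/3}\cdot\Lambda(T)/5.$$

This proves part 1.

Zuckerman (2007) proved that, for every fixed $\zeta'>0$, it is NP-hard to approximate the independence number of a $d$-node graph within $d^{1-\zeta'}$. Given $U$, take $\gamma=1/\lceil d^{1/3}\rceil$. Lemma 7.2 gives

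$$\alpha\epsilon^2/3\le L^*-M\le3\alpha\epsilon^2d^{1/3}.$$

An approximation of $L^*-M$ within $r$ thus yields an approximation of $\alpha$ within $9rd^{1/3}$. For $r=n^{2/3-\zeta}$ this factor is $O(d^{1-\zeta})$, which proves part 2.

For part 3, take $\gamma=1$ and let $T$ be the star. In (10), a spoke contributes $\log\cosh\epsilon$ if it is uncharged and zero otherwise. The nodes with uncharged spokes are independent in $U$, and any independent set can be left uncharged. Hence $L_T-M=\alpha\log\cosh\epsilon$. □

## 8 OTHER RELATED WORK

The closest result is Theorem 7.1 of Liu and Ihler (2010). The negative forests $T+e$ that we use for cross edges are theirs. Liu and Ihler (2011) later obtained upper and lower bounds on larger clusters from Hölder's inequality. Our formula concerns decompositions into forests and does not cover those larger clusters.

Fractional belief propagation (Wiegerinck and Heskes, 2003) also links reweighted updates to mean field. Minka (2005) places both in a family of $\alpha$-divergence methods, in which nonpositive $\alpha$ gives lower bounds. The bare inequality $L_T\le S_T$ is elementary, and also follows by bounding each negative term by the tangent plane of $\Phi$ at $\eta$. The new content of Sections 4 and 5 is the exact value and the generic strictness. Subgraphs consisting of a tree and one more edge, as in Proposition 5.3, appear in tree-structured expectation propagation (Minka and Qi, 2003).

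Problem (5) is optimal transport with a mutual information constraint, studied by Cuturi (2013) and by Bai, Wu and Özgür (2020). The counting step in Theorem 4.1 is the classical cycle criterion for maximum spanning trees. When $T$ is a spanning tree, the constraints in (5) say precisely that $T$ is a Chow–Liu tree for $\tau$ (Chow and Liu, 1968).

Cosson and Shah (2021) bound the approximation ratio of a tree reweighted estimate of $\Phi$ for nonnegative potentials. Jain, Koehler and Mossel (2018) bound the error $\Phi-M$ of naïve mean field. Theorem 6.1 concerns a different quantity, the part of that error which each tree-based method removes.

## 9 EXAMPLES

### 9.1 TRIANGLE GRAPH

Let $J_{13}=J_{23}=2J$ and $J_{12}=J$, with $0<J\le1/16$, and take $T=\{13,23\}$. Formula (10) gives

$$L_T-M=\log\cosh2J+\log\cosh J.$$

The best *v*-acyclic forest is a single edge and gains only $\log\cosh2J$. Structured mean field on $T$ gains more than $2\log\cosh2J$. Negative TRBP lies strictly between them.

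### 9.2 COUPLINGS OF EQUAL STRENGTH

Suppose $|J_e|=J\le1/(4\Delta)$ on all edges. Every charged edge in (10) then contributes zero. Hence $L_T-M$ equals $\log\cosh J$ times the size of the largest *v*-acyclic subforest of $T$, and $L^*=S^{v}$.

On the complete graph with equal positive couplings, every spanning tree is a Chow–Liu tree of the true distribution. Yet a star gains $\log\cosh J$, while a Hamiltonian path gains $\lfloor n/2\rfloor\log\cosh J$. Even with exact mutual informations, the Chow–Liu criterion can therefore select a positive tree that loses a factor of order $n$.

## 10 CONCLUSION

We have determined the optimized negative TRBP bound for every positive forest. It coincides with structured mean field on *v*-acyclic forests and is generically weaker on all others. At weak coupling it recovers a fraction of order $\Delta^{-2/3}$ of the best tree-structured gain in the worst case, and the same exponent governs how well its optimum can be approximated on zero-field Ising models. These results concern the value of the bound, and do not address the convergence of message passing. It remains open whether a comparably explicit formula holds for negative weights on junction trees with larger clusters.
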